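# A Lukacs theorem for Gamma mixtures, with an application to the exact bias of scale-invariant inequality indices

Claude

*Autonomous unpublished manuscript*

## Abstract

In a sample from a finite Gamma mixture with a common rate, the total and the vector of shares are conditionally independent given the component labels. Recent exact formulas for normalized scale-invariant inequality indices (NSIIs) rest on this property. We determine all the laws for which some finite latent variable can play the role of the labels. Let $X_1,\ldots,X_m$, $m\ge2$, be independent and strictly positive, with no assumption on moments or densities. We prove that such a variable exists exactly in two cases. Either all the $X_i$ have finite support, or all are finite Gamma mixtures with one common rate, in which each weight may be replaced by a trigonometric polynomial in $\log x$ with positive infimum. More generally, the joint law of the total and the shares has finite rank if and only if all the $X_i$ have finite support, or all have densities equal to $e^{-\lambda x}$ times a finite linear combination of functions $x^\gamma(\log x)^j$, $\gamma\in\mathbb C$, with the same $\lambda$. The number of atoms or terms of each law is at most the rank. This bound is sharp, and rank one is the theorem of Lukacs. For random samples from a positive population with finite mean, we deduce that the bias sequences of all NSII estimators of a given order span a finite-dimensional space exactly in the finite-rank cases. In particular, the finite bias formula known for common-rate Gamma mixtures has no counterpart of the same form when the rates differ.

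## 1 Introduction

The Gamma distribution has a special place in the estimation of inequality. Baydil et al. (2025) showed that the upward-adjusted sample Gini coefficient is exactly unbiased in Gamma populations. Vila, Saulo and Quintino (2026a) extended this to all normalized scale-invariant inequality indices (NSIIs), using the independence of the total of a Gamma sample and its vector of shares. By the theorem of Lukacs (1955), no other nondegenerate population has this independence property.

Heterogeneous populations call for mixtures. Exact bias formulas under finite Gamma mixtures were found by Vila and Saulo (2025a) for the Gini coefficient and by Vila, Saulo and Quintino (2026b) for the $m$th Gini index. Vila and Quintino (2026) then obtained the bias, variance and mean squared error for every NSII. Their key lemma states that, when the components have a common rate, the total and the shares are independent conditionally on the labels. As a result, the bias is a finite sum in which each term is a functional of the index multiplied by a function of the sample size. They leave open the extension to component-specific rates and to more general mixture models.

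These questions lead to a converse problem. The labels are only one possible latent variable. For another population, a different latent variable, perhaps depending on all the observations jointly, might separate the total from the shares. A finite bias formula might also exist without any latent variable. Deciding these matters requires a version of the Lukacs theorem for mixtures.

The Lukacs theorem has been extended in several directions, for example to random matrices (Olkin and Rubin, 1962). Its density version is the Olkin–Baker equation $f(x)h(y)=a(x+y)b(x/y)$, studied by Baker (1976), Mészáros (2010) and Ger, Misiewicz and Wesołowski (2013). The mixture problem leads instead to

$$
f(x)h(y)=\sum_{k=1}^r a_k(x+y)\,b_k\!\left(\frac{x}{x+y}\right),
$$

understood as an identity between measures. For $r\ge2$, taking logarithms no longer makes the equation linear. The analogous equation with $x-y$ in place of the ratio has theta-function solutions and a literature of its own (Rochberg and Rubel, 1992; Bonk, 1997; Illarionov and Romanov, 2018). We know of no earlier solution of the equation above for $r\ge2$.

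In this paper we solve it for every $r$ and for arbitrary probability laws on $(0,\infty)$. Apart from finitely supported laws, the solutions are common-rate Gamma mixtures with at most $r$ components, provided that signed or complex weights, complex shapes and logarithmic factors are admitted (Theorem 2.11). We then determine which solutions come from a finite latent variable (Theorem 3.1). Among those with densities, the only freedom left beyond ordinary mixtures is a positive oscillation of the weights in $\log x$. Finally, we characterize the populations with finite mean in which all NSII biases have a finite formula of the type described above (Theorem 4.2).

Section 2 treats finite rank, and Section 3 treats latent variables. The application to NSIIs is in Section 4. Section 5 gives examples and proves sharpness, and Section 6 concludes.

## 2 Finite-rank dependence between the total and the shares

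We first exclude singular laws and infinite discrete supports. For densities, we derive differential equations and then solve the problem by complex analysis.

### 2.1 Extended Gamma mixtures and rank

A *generalized polynomial* is a function

$$
P(x)=\sum_{\gamma\in\Gamma}x^\gamma p_\gamma(\log x),\qquad x>0,
$$

where $\Gamma\subset\mathbb C$ is finite and the $p_\gamma$ are nonzero complex polynomials. Its *length* is $\ell(P)=\sum_\gamma(1+\deg p_\gamma)$. We use two classical facts about exponential polynomials, in the variable $\log x$. The representation is unique, and the span of the dilates $P(c\,\cdot)$, $c>0$, has the basis $\{x^\gamma(\log x)^j:\gamma\in\Gamma,\ j\le\deg p_\gamma\}$.

Grouping the exponents by real part gives a second unique representation,

$$
P(x)=\sum_{a\in\mathbb R,\ j\ge0}x^a(\log x)^j\,\tau_{aj}(\log x).\tag{1}
$$

Here the $\tau_{aj}$ are *trigonometric polynomials*, that is, finite combinations of functions $e^{i\omega z}$ with arbitrary real frequencies $\omega$.

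An *extended Gamma mixture* with rate $\lambda>0$ and $\ell$ components is a probability law with density $e^{-\lambda x}P(x)$, where $P$ is a generalized polynomial of length $\ell$. An ordinary mixture of $\mathrm{Gamma}(\alpha_j,\lambda)$ laws with $\ell$ distinct shapes is an example.

**Lemma 2.1.** Let $P,P_1,\ldots,P_k$ be nonzero generalized polynomials.

(a) If $P(x)=O(x^q)$ as $x\to0$, then all exponents of $P$ satisfy $\operatorname{Re}\gamma\ge q$. If the bound holds as $x\to\infty$, they satisfy $\operatorname{Re}\gamma\le q$.

(b) $P$ is not integrable on $(0,\infty)$.

(c) If $\lambda_1,\ldots,\lambda_k\in\mathbb C$ are distinct, then $\sum_ie^{-\lambda_ix}P_i(x)\not\equiv0$.

*Proof.* Growth bounds and integrability pass to the span of the dilates, and hence to each $x^\gamma$. This gives (a) and (b).

For (c), suppose that the sum vanishes. Continue it analytically to a ray $x=se^{i\phi}$ for which the numbers $\operatorname{Re}(\lambda_je^{i\phi})$ are distinct, the smallest being that of $\lambda_1$. Then $P_1(se^{i\phi})$ is a nonzero generalized polynomial in $s$ that decays faster than every power. This contradicts (a). ∎

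The *rank* of a function $H(t,v)$ is the dimension of the span of its sections in either variable. Equivalently, it is the largest order of a nonzero minor $\det(H(t_i,v_j))$. Sums and products preserve finite rank, and $P(xy)$ has rank $\ell(P)$. If $H$ has finite rank $r$, there are points $t_k$, and functions $a_k$ in the span of the sections $H(\cdot,v)$, such that

$$
H(t,v)=\sum_{k=1}^ra_k(t)H(t_k,v).\tag{2}
$$

For independent random variables $X_1,\ldots,X_m$ with values in $(0,\infty)$, write

$$
T=\sum_{i=1}^mX_i,\qquad \boldsymbol V=(X_1/T,\ldots,X_m/T).
$$

The *rank* of $(T,\boldsymbol V)$ is the dimension of the span of the measures $\mathbb P(T\in\cdot\,,\boldsymbol V\in F)$, with $F$ Borel. Rank one means independence. We write $\mathbb P_Z$ for the law of $Z$.

**Lemma 2.2.** If $(T,\boldsymbol V)$ has finite rank $r$, then its law equals $\sum_{k=1}^ra_k\otimes b_k$. Here the $a_k$ and $b_k$ are signed measures dominated by multiples of $\mathbb P_T$ and $\mathbb P_{\boldsymbol V}$, respectively, and the $b_k$ are linearly independent. In particular, for some constant $C$,

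$$
\mathbb P_{(T,\boldsymbol V)}\le C\,\mathbb P_T\otimes\mathbb P_{\boldsymbol V}.\tag{3}
$$

Moreover, whenever $(T,\boldsymbol V)$ has a continuous density, its rank equals the rank of that density.

*Proof.* Choose a basis $a_k=\mathbb P(T\in\cdot\,,\boldsymbol V\in F_k)$ and write $\mathbb P(T\in\cdot\,,\boldsymbol V\in F)=\sum_kb_k(F)a_k$. Then $b_k(F_j)=\delta_{jk}$. Choose sets $E_1,\ldots,E_r$ for which the matrix $(a_k(E_j))$ is invertible. Each $b_k$ is then a linear combination of the measures $\mathbb P(T\in E_j,\boldsymbol V\in\cdot\,)$. This proves the first assertions.

If the density is continuous, its minors of order $r+1$ vanish almost everywhere, and hence everywhere. The opposite inequality between the ranks follows by integrating (2) over compact sets $F$ and approximating Borel sets by compact ones. ∎

In Sections 2.2–2.4 we take $m=2$ and denote the variables by $X$ and $Y$. We put $T=X+Y$ and $V=X/T$, and we **assume that $(T,V)$ has finite rank $r$**.

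### 2.2 Exclusion of singular and mixed laws

**Lemma 2.3.** We have $\mathbb P_{X+y}\ll\mathbb P_T$ for $\mathbb P_Y$-almost every $y$, and $\mathbb P_{Y+x}\ll\mathbb P_T$ for $\mathbb P_X$-almost every $x$.

*Proof.* Write $B(x,\delta)=[x-\delta,x+\delta]$. For probability measures $\sigma,\sigma'$ on $\mathbb R$ and an integer $K\ge1$,

$$
\int\frac{\sigma'(B(x,K\delta))}{\sigma(B(x,\delta))}\,\sigma(dx)\le2K+1.\tag{4}
$$

To see this, partition $\mathbb R$ into half-open intervals of length $\delta$. If $x$ lies in a given cell, then $B(x,\delta)$ contains that cell and $B(x,K\delta)$ lies in the $2K+1$ nearest cells. Summing over the cells gives (4).

Fix $x,y>0$, $\delta\le x/2$ and $K\ge2(x+y)/x$. If $|X-x|\le\delta$ and $|Y-y|\le\delta$, then $|T-x-y|\le2\delta$ and $|xY/X-y|\le K\delta$. The last event depends only on $V$. Let $\sigma_x$ be the law of $xY/X$. Independence and (3) give

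$$
D_\delta(x,y):=\frac{\mathbb P_X(B(x,\delta))}{\mathbb P_T(B(x+y,\delta))}
\le C\,\frac{\mathbb P_T(B(x+y,2\delta))}{\mathbb P_T(B(x+y,\delta))}\cdot\frac{\sigma_x(B(y,K\delta))}{\mathbb P_Y(B(y,\delta))}.
$$

Evaluate this at $(X,Y)$. By (4), the two ratios on the right have expectations at most $5$ and $2K+1$. The restrictions on $\delta$ and $K$ hold with probability close to one when $\delta$ is small and $K$ is large. Thus $D_\delta(X,Y)$ is tight as $\delta\to0$, and the event $\{D_{1/n}(X,Y)\to\infty\}$ has probability zero.

For fixed $y$, the differentiation theorem for Radon measures (Mattila, 1995, Chapter 2) shows that $\mathbb P_{X+y}(B(t,\delta))/\mathbb P_T(B(t,\delta))\to\infty$ almost everywhere for the part of $\mathbb P_{X+y}$ singular to $\mathbb P_T$. By Fubini's theorem, this part vanishes for $\mathbb P_Y$-almost every $y$. The second assertion is symmetric. ∎

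The next proof borrows the translation metric from Weil's (1940) converse to Haar's theorem. It also uses the familiar construction of a one-parameter subgroup from small elements of a locally compact group.

**Proposition 2.4.** Either $X$ and $Y$ are both purely atomic, or both are absolutely continuous.

*Proof.* *Step 1: atoms.* Suppose that $Y$ has an atom $y$. By Fubini's theorem, the restriction of $\mathbb P_T\otimes\mathbb P_V$ to the curve $t(1-v)=y$ is carried by the countably many points at which $v$ is an atom of $V$. By (3), $X$ is purely atomic. Exchanging the variables shows that $Y$ is purely atomic too. From now on we may assume that neither variable has an atom.

*Step 2: absolutely continuous parts.* Suppose that $\mathbb P_X$ has a nonzero absolutely continuous part $\sigma$. Under $\sigma\otimes\mathbb P_Y$, both $T$ and $V$ are absolutely continuous. Their joint law under this measure is therefore dominated, in (3), by $C$ times the product of the absolutely continuous parts of $\mathbb P_T$ and $\mathbb P_V$. Hence $\sigma\otimes\mathbb P_Y$ is absolutely continuous in the plane, so $Y$ is absolutely continuous. By symmetry, so is $X$. It remains to prove that $\mathbb P_X$ is not singular.

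*Step 3: compactness.* Let $\|\cdot\|$ be the total variation norm, so that mutually singular probability measures are at distance 2. Define

$$
p(s)=\|\mathbb P_{X+s}-\mathbb P_X\|,\qquad q(s)=\|\mathbb P_{Y+s}-\mathbb P_Y\|,\qquad\rho=p+q.
$$

The functions $p$ and $q$ are even, subadditive and lower semicontinuous, and they tend to 2 at infinity. Each of $p,q,\rho$ defines a translation-invariant metric on $\mathbb R$.

By Lemma 2.3 and the separability of $L^1(\mathbb P_T)$, for each $j$ the measure $\mathbb P_Y$ is carried by countably many closed $p$-balls of radius $1/j$. Keeping finitely many for each $j$ and intersecting over $j$, we obtain a $p$-totally bounded Borel set $E$ with $\mathbb P_Y(E)>3/4$.

If $q(s)\le1$, then $\mathbb P_Y(E+s)>1/4$, so $s\in E-E$. Hence $\{q\le1\}$ is $p$-totally bounded. Symmetrically, $\{p\le1\}$ is $q$-totally bounded. Every sequence in $\{\rho\le1\}$ therefore has a $\rho$-Cauchy subsequence.

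Since $Y$ has no atoms, $E$ is infinite and contains a $p$-Cauchy sequence of distinct points. A tail of this sequence lies in a translate of $\{p\le1\}$, so it has a $\rho$-Cauchy subsequence. Taking consecutive differences gives numbers $s_n>0$ with $\rho(s_n)\to0$.

*Step 4: an interval of small translations.* Let $k_n$ be the least positive integer with $\rho(k_ns_n)\ge1/2$. Subadditivity gives $k_n\to\infty$ and $\rho(k_ns_n)\le1$ for large $n$. Along a subsequence, $k_ns_n$ is $\rho$-Cauchy and converges in the usual sense to some $u\ge0$. The corresponding translates of $\mathbb P_X$ and $\mathbb P_Y$ converge in total variation to their weak limits. Hence $\rho(u)\ge1/2$, and so $u>0$.

Every point of $[0,u]$ is a limit of points $j_ns_n$ with $0\le j_n<k_n$. By lower semicontinuity, $p\le1/2$ on $[0,u]$. Thus $\mathbb P_X$ is within distance $1/2$ of its convolution with the uniform law on $[0,u]$, and it cannot be singular. ∎

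### 2.3 The discrete case

We use the theorem of Szemerédi and Trotter (1983): $p$ points and $q$ lines in the real plane have $O((pq)^{2/3}+p+q)$ incidences. The way in which it is applied to sums and ratios is due to Elekes (1997).

**Proposition 2.5.** If $X$ and $Y$ are purely atomic, then each has at most $r$ atoms.

*Proof.* Let $f$ and $h$ be their mass functions, so that $H(t,v)=f(tv)h(t(1-v))$ is the mass function of $(T,V)$. Its sections in either variable span an $r$-dimensional subspace of $\ell^1$. By equivalence of norms, there are points $t_1,\ldots,t_r$ and $v_1,\ldots,v_r$ and a constant $C\ge1$ such that

$$
\mathbb P(T=t)\le C\max_iH(t,v_i),\qquad\mathbb P(V=v)\le C\max_iH(t_i,v).
$$

Enlarge $C$ so that both $X$ and $Y$ have an atom of mass at least $1/C$.

Count the atoms of mass at least $\varepsilon$. Let $n(\varepsilon)$ and $N(\varepsilon)$ be the smaller and the larger of the counts for $X$ and $Y$, and let $M(\varepsilon)$ be the larger of the counts for $T$ and $V$. If a product of two probabilities is at least $\varepsilon/C$, then both are at least $\varepsilon/C$ and one is at least $\sqrt{\varepsilon/C}$. This gives the first two of the inequalities

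$$
M(\varepsilon)\le r\,n(\varepsilon/C),\qquad M(\varepsilon)\le2rN\big(\sqrt{\varepsilon/C}\big),\qquad N(\varepsilon)\le M(\varepsilon/C).
$$

The third follows by adding a fixed atom of the other variable. For small $\varepsilon$ we obtain

$$
M(\varepsilon^2)\le2rN(\varepsilon/C)\le4r^2N\big(\sqrt{\varepsilon/C^3}\big)\le4r^2N(C^2\varepsilon)\le4r^3n(\varepsilon).
$$

Suppose that one of the variables has infinitely many atoms. The same inequalities give $n:=n(\varepsilon)\to\infty$ as $\varepsilon\to0$. Choose sets $A$ and $B$ of $n$ atoms of $X$ and $Y$, respectively, all of mass at least $\varepsilon$. Both $A+B$ and $A/B$ have at most $M(\varepsilon^2)\le4r^3n$ elements. Each of the $n^2$ lines $w=(z-y)/y'$, with $y,y'\in B$, contains the $n$ points $(x+y,x/y')$, $x\in A$, of the grid $(A+B)\times(A/B)$. The incidence bound gives $n^3=O(n^{8/3})$, a contradiction.

Both supports are therefore finite. Let $x_1<\cdots<x_k$ be the atoms of $X$, and let $y_0$ be the least atom of $Y$. The matrix with entries $H(x_i+y_0,\ x_j/(x_j+y_0))$ has a positive diagonal. Its entries with $i<j$ vanish, because they require $Y<y_0$. Hence $k\le r$, and the argument for $Y$ is symmetric. ∎

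### 2.4 The absolutely continuous case

Let $X$ and $Y$ have densities $f$ and $h$. The density of $(T,V)$ is $tH(t,v)$, where

$$
H(t,v)=f(tv)\,h(t(1-v)),\qquad t>0,\quad0<v<1.
$$

The first lemma combines the usual integration method for the regularity of functional equations (see Járai, 2005) with a contraction argument.

**Lemma 2.6.** The densities $f$ and $h$ have versions in $C^\infty(0,\infty)$.

*Proof.* By Lemma 2.2, $H(t,v)=\sum_ka_k(t)b_k(v)$ almost everywhere, with locally integrable $a_k$ and linearly independent $b_k\in L^1(0,1)$. Choose $\beta_k\in C_c^\infty(0,1)$ with $\int\beta_kb_j=\delta_{jk}$, and $\chi\in C_c^\infty(0,\infty)$ with $\int\chi h=1$. Almost everywhere,

$$
a_k(t)=\frac1t\int f(t-y)h(y)\beta_k\Big(1-\frac yt\Big)dy,\qquad
f(z)=\sum_k\int a_k(z+y)\,b_k\Big(\frac z{z+y}\Big)\chi(y)\,dy.
$$

Substitute $v=z/(z+y)$ in the second identity and insert the first. We obtain $f=\mathcal T_hf$, where

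$$
\mathcal T_wu(z)=\sum_k\iint u\Big(\frac zv-y\Big)w(y)\,b_k(v)\,\kappa_k(z,y,v)\,dy\,dv,\qquad
\kappa_k=\frac1v\,\beta_k\Big(1-\frac{yv}z\Big)\chi\Big(\frac zv-z\Big).
$$

Let $[y_-,y_+]\subset(0,\infty)$ contain the support of $\chi$, and let $[v_-,v_+]\subset(0,1)$ contain the supports of the $\beta_k$. Where $\kappa_k\ne0$, we have $z/v-y=(z+y')v'$ with $y'\in[y_-,y_+]$ and $v'\in[v_-,v_+]$. Take $U=[\eta,M]$ with $0<\eta<y_-v_-$ and $M>y_+v_+/(1-v_+)$. For $z\in U$, the argument $z/v-y$ then stays in a compact subset of the interior of $U$. The pair $(y,v)$ stays in a compact subset of $(0,\infty)\times(0,1)$.

For each fixed $N$, it follows that $\mathcal T_w$ acts on both $L^1(U)$ and $C^N(U)$ with norm $O(\|w\|_1)$. If $w\in C_c^\infty(0,\infty)$, then $\mathcal T_w$ maps $L^1(U)$ into $C^\infty(U)$, as is seen by integrating in $x=z/v-y$ instead of $y$.

Choose such a $w$ so close to $h$ in $L^1$ that $\mathcal T_{h-w}$ has norm less than one on both spaces. Then

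$$
f=\sum_{j\ge0}\mathcal T_{h-w}^{\,j}\,\mathcal T_wf\quad\text{in }L^1(U),
$$

and the series converges in $C^N(U)$. Since $N$ is arbitrary and the intervals $U$ exhaust $(0,\infty)$, the density $f$ has a smooth version. The same argument applies to $h$. ∎

We use these versions from now on, so that $H$ has rank $r$ by Lemma 2.2. Let $\mathcal N$ be the space of finite sums of functions $x^\gamma(\log x)^j\varphi(x)$ with $\varphi$ entire, and put $\theta=x\,d/dx$.

**Lemma 2.7.** The densities $f$ and $h$ belong to $\mathcal N$.

*Proof.* *Step 1: a local equation for $f$.* Fix $t_0>0$. The $r+1$ functions $(t\partial_t)^jH(t_0,\cdot)$, $0\le j\le r$, lie in the $r$-dimensional span of the sections of $H$. They are therefore linearly dependent. By Leibniz's rule, with $x=t_0v$,

$$
h(t_0-x)\,\theta^Nf(x)+\sum_{i<N}e_i(x)\,\theta^if(x)=0,\qquad0<x<t_0,\tag{5}
$$

for some $N\le r$ and some $e_i\in C^\infty[0,t_0)$.

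Let $x_0=\inf\{x:f(x)>0\}$, and choose $t_0$ with $h(t_0-x_0)>0$. If $x_0>0$, then (5) is nonsingular near $x_0$. Since $f$ vanishes to the left of $x_0$, uniqueness forces it to vanish near $x_0$, which is impossible. Thus $x_0=0$, and consequently $N\ge1$.

On some interval $(0,\varepsilon]$, the vector $u=(f,\theta f,\ldots,\theta^{N-1}f)^\top$ is then a nonzero solution of $\theta u=A(x)u$ with $A\in C^\infty[0,\varepsilon]$. Gronwall's inequality gives constants $c,C,M>0$ such that

$$
cx^M\le|u(x)|\le Cx^{-M}.\tag{6}
$$

*Step 2: an asymptotic series for $f$.* Say that a function has an expansion of order $q$ if it equals a generalized polynomial plus $O(x^q)$ as $x\to0$. If $(\theta-\gamma)w$ has such an expansion and $q\ne\operatorname{Re}\gamma$, then so does $w$. This follows from variation of constants, integrating the remainder from $0$ when $q>\operatorname{Re}\gamma$ and from $\varepsilon$ otherwise.

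Let $\sum_jA_jx^j$ be the Taylor series of $A$. Start with $q<-M$ such that $q+\mathbb Z$ avoids the real parts of the eigenvalues of $A_0$. By (6), $u$ has an expansion of order $q$. Then $(\theta-A_0)u=(A(x)-A_0)u$ has one of order $q+1$. Triangularizing $A_0$ shows that $u$ has one of order $q+1$ as well. By induction, $u$ has expansions of all orders.

By Lemma 2.1(a), these expansions define a unique asymptotic series $\sum_\gamma x^\gamma u_\gamma(\log x)$. The $u_\gamma$ are polynomials, and only finitely many exponents lie in each left half-plane. The series may be differentiated term by term, because $\theta u=Au$ also has a series, and that series may be integrated. By (6) the series of $u$ is nonzero, and hence so is that of $f$.

Comparing coefficients in the system gives

$$
u_\gamma'+(\gamma-A_0)u_\gamma=\sum_{j\ge1}A_ju_{\gamma-j}.
$$

The degree of $u_\gamma$ can exceed those of all the $u_{\gamma-j}$ only when $\gamma$ is an eigenvalue of $A_0$. The degrees are therefore bounded on each coset of $\mathbb Z$. Choose a coset that occurs in the series of $f$, and let $J$ be the highest power of the logarithm that occurs there. The terms of this coset containing $(\log x)^J$ can be written as

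$$
(\log x)^J\sum_{n\ge0}f_nx^{\gamma+n},\qquad f_0\ne0.
$$

*Step 3: a global equation for $h$.* For fixed $t$, the coefficient of $v^{\gamma+n}(\log v)^J$ in the series of $H(t,v)$ as $v\to0$ is

$$
G_n(t)=t^{\gamma+n}\sum_{j=0}^n\frac{(-1)^jf_{n-j}}{j!}\,h^{(j)}(t).
$$

Comparing coefficients in (2) gives $G_n=\sum_kG_n(t_k)a_k$. Hence $\sum_{n\le d}c_nG_n=0$ for some $d\le r$ and some constants with $c_d\ne0$. After division by $t^\gamma$, this reads

$$
\sum_{j=0}^dq_j(t)\,t^jh^{(j)}(t)=0,\qquad q_j(t)=\frac{(-1)^j}{j!}\sum_{n=j}^dc_nf_{n-j}t^{n-j}.
$$

The $q_j$ are polynomials, and $q_d$ is a nonzero constant. The only possible singularity of this equation in $\mathbb C$ is thus a regular singularity at $0$. By the Fuchs–Frobenius theorem, every solution of such an equation belongs to $\mathcal N$ (Coddington and Levinson, 1955, Chapter 4). Exchanging $X$ and $Y$ gives $f\in\mathcal N$. ∎

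Call a pair $(\varphi,\psi)$ *admissible* if $\varphi(tv)\psi(t(1-v))$ has finite rank on $(0,\infty)\times(0,1)$.

**Lemma 2.8.** If $(\varphi,\psi)$ is an admissible pair of nonzero entire functions, then $e^{\lambda x}\varphi(x)$ and $e^{\lambda x}\psi(x)$ are polynomials for one and the same $\lambda\in\mathbb C$.

*Proof.* The entire functions $F_t(v)=\varphi(tv)\psi(t(1-v))$, $t>0$, span a finite-dimensional space. Every sequence tending to infinity therefore has a subsequence $t_n$ along which suitable multiples of $F_{t_n}$ converge locally uniformly to a nonzero entire function. Choose $R>2$ such that the limit has no zero on $|v|=R$. For large $n$, the functions $F_{t_n}'/F_{t_n}$ are uniformly bounded on this circle.

By the argument principle, $F_{t_n}$ has a bounded number of zeros in $|v|<R$. Hence $\varphi$ and $\psi$ have finitely many zeros. Write $\varphi=pe^u$ and $\psi=qe^w$, with $p,q$ polynomials and $u,w$ entire. The contributions of $p$ and $q$ to $F_{t_n}'/F_{t_n}$ remain bounded on $|v|=R$. Consequently,

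$$
t_n\{u'(t_nv)-w'(t_n(1-v))\}
$$

is bounded on the circle and, by the maximum principle, inside it. Since the initial sequence was arbitrary,

$$
\sup_{|v|\le2}|u'(tv)-w'(t(1-v))|\longrightarrow0,\qquad t\to\infty.
$$

Taking $v=x/t$ gives $u'(x)=\lim_{s\to\infty}w'(s)$ for every real $x$. So $u'$ is a constant, say $-\lambda$. Taking $v=1-y/t$ then gives $w'(y)=-\lambda$. ∎

The following scaling limit is needed both to count components and, in Section 3, to study positivity.

**Lemma 2.9.** Given finitely many nonzero nonnegative generalized polynomials, there is a sequence $c_n\to\infty$ with the following property. For each of them, say $R$, there are constants $d_n>0$ such that

$$
R(c_nx)/d_n\longrightarrow R^*(x)=x^a\tau(\log x)
$$

locally uniformly on $(0,\infty)$, where $a\in\mathbb R$ and $\tau$ is a nonzero nonnegative trigonometric polynomial.

*Proof.* By Dirichlet's simultaneous approximation theorem, choose $c_n\to\infty$ with $c_n^{i\omega}\to1$ for all the frequencies $\omega$ involved. Let $(a,j)$ be the lexicographically largest index in the representation (1) of $R$. Take $d_n=c_n^a(\log c_n)^j$ and $\tau=\tau_{aj}$. ∎

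**Proposition 2.10.** If $X$ and $Y$ are absolutely continuous, then they are extended Gamma mixtures with the same rate, and each has at most $r$ components.

*Proof.* Fix $\psi\in\mathcal N$. The functions $\varphi\in\mathcal N$ for which $(\varphi,\psi)$ is admissible form a vector space $\mathcal N_\psi$. It is closed under multiplication by $x^\gamma$ and by $\log x$, because $(tv)^\gamma$ and $\log(tv)$ have finite rank.

It is also closed under the operator $\mathcal M$ of analytic continuation once around $0$. To see this, write (2) for $\varphi(tv)\psi(t(1-v))$ and continue $v$ around $0$ inside the unit disc. The factors involving $\psi$ are holomorphic in this disc and do not change. So (2) holds for $(\mathcal M\varphi,\psi)$ with the same $a_k$.

Write $\varphi\in\mathcal N_\psi$ as $\sum_{\gamma,j}x^\gamma(\log x)^j\varphi_{\gamma j}(x)$, with entire $\varphi_{\gamma j}$ and with the $\gamma$ distinct modulo $\mathbb Z$. Let $J_\gamma$ be the highest power of the logarithm attached to $\gamma$. The operator

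$$
(\mathcal M-e^{2\pi i\gamma})^{J_\gamma}\prod_{\gamma'\ne\gamma}(\mathcal M-e^{2\pi i\gamma'})^{J_{\gamma'}+1}
$$

maps $\varphi$ to a nonzero multiple of $x^\gamma\varphi_{\gamma J_\gamma}$. Hence $\varphi_{\gamma J_\gamma}\in\mathcal N_\psi$. Subtracting the corresponding term and repeating, we find that every $\varphi_{\gamma j}$ belongs to $\mathcal N_\psi$.

By Lemma 2.7, we may apply this first to $f$ and then, symmetrically, to $h$. Every entire coefficient of $f$ thus forms an admissible pair with every entire coefficient of $h$. Lemma 2.8 gives

$$
f(x)=e^{-\lambda x}P(x),\qquad h(x)=e^{-\lambda x}Q(x),
$$

with generalized polynomials $P,Q$ and a single $\lambda\in\mathbb C$. Since $f$ is real, Lemma 2.1(c) shows that $\lambda$ is real. If $\lambda\le0$, then $0\le P\le f$, contrary to Lemma 2.1(b). Hence $\lambda>0$.

It remains to count the components. The function $H_0(t,v)=P(tv)Q(t(1-v))$ has rank $r$. Lemma 2.9, applied to $Q$, gives

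$$
H_0(c_nx,\,y/c_n)/d_n\longrightarrow P(xy)\,Q^*(x),\qquad x,y>0.\tag{7}
$$

All minors of order $r+1$ of the limit vanish. The zeros of $Q^*$ are isolated, so the same is true of $P(xy)$. Therefore $\ell(P)\le r$, and symmetrically $\ell(Q)\le r$. ∎

### 2.5 Characterization of finite rank

**Theorem 2.11.** Let $X_1,\ldots,X_m$, $m\ge2$, be independent random variables with values in $(0,\infty)$. Then $(T,\boldsymbol V)$ has finite rank if and only if one of the following holds:

(a) every $X_i$ has finite support;

(b) the $X_i$ are extended Gamma mixtures with the same rate.

If the rank is $r$, each $X_i$ has at most $r$ atoms in case (a) and at most $r$ components in case (b).

*Proof.* Finite rank is clear in case (a). In case (b), the density of $(T,\boldsymbol V)$ is

$$
t^{m-1}e^{-\lambda t}\prod_{i=1}^mP_i(tv_i),\tag{8}
$$

which is a product of functions of finite rank.

Conversely, suppose that the rank is $r<\infty$. For each $i$, the pair $(T,X_i/T)$ has rank at most $r$. Apply Propositions 2.4, 2.5 and 2.10 to $X_i$ and $T-X_i$. If the discrete alternative occurs for one $i$, then $T$ has finite support. It then occurs for all $i$, and (a) holds with the stated bound.

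Otherwise, for each $i$, the variables $X_i$ and $T-X_i$ are extended Gamma mixtures with a common rate $\lambda_i$ and at most $r$ components. Write (2) for the corresponding function $H_0$. The $a_k$ are generalized polynomials, and the functions $H_0(t_k,\cdot)$ are integrable on $(0,1)$. Integration in $v$ shows that the density of $T$ is $e^{-\lambda_it}$ times a generalized polynomial. By Lemma 2.1(c), all the $\lambda_i$ coincide. ∎

For $r=1$, the theorem says that the variables are all degenerate or all Gamma with a common rate. This is the theorem of Lukacs (1955), which was not used in the proof.

## 3 Conditional independence given a finite latent variable

We now turn to the converse of the Gamma–Dirichlet mixture representation of Vila and Quintino (2026, Lemma 2.1). A *modulated Gamma mixture* with rate $\lambda>0$ is a probability law with density

$$
e^{-\lambda x}\sum_{j=1}^kx^{\alpha_j-1}\,\tau_j(\log x),\qquad x>0,
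$$

where $\alpha_j>0$ and each $\tau_j$ is a real trigonometric polynomial with $\inf\tau_j>0$. Constant $\tau_j$ give the ordinary common-rate mixtures.

The proof uses the standard description of nonnegative factorizations by finitely generated cones; see Cohen and Rothblum (1993).

**Theorem 3.1 (Lukacs theorem for mixtures).** Let $X_1,\ldots,X_m$, $m\ge2$, be independent random variables with values in $(0,\infty)$. The following are equivalent:

(i) On some extension of the probability space there is a random variable $W$ with finitely many values such that $T$ and $\boldsymbol V$ are conditionally independent given $W$.

(ii) Either every $X_i$ has finite support, or the $X_i$ are modulated Gamma mixtures with the same rate.

The number of atoms of each $X_i$, or of its components in the sense of Section 2.1, is at most the number of values of $W$.

*Proof.* *(ii) implies (i).* For finite supports, take $W=(X_1,\ldots,X_m)$.

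For the other case, let $\tau$ be a real trigonometric polynomial with $\inf\tau>0$. Its translates span a finite-dimensional real space, which we give the supremum norm. The closure of the set of translates is compact, and each of its points has a neighborhood consisting of nonnegative functions. It can therefore be covered by finitely many simplices whose vertices are nonnegative functions. Taking barycentric coordinates of $\tau(\cdot+w)$ in the first simplex that contains it, we write $\tau(z+w)$ as a finite sum of products $a(z)b(w)$ of nonnegative Borel functions.

Apply this with $z=\log t$ and $w=\log v_i$. The density (8) becomes a finite sum $\sum_ka_k(t)b_k(\boldsymbol v)$ with nonnegative factors. Define $W$ by making $\mathbb P(W=k\mid T,\boldsymbol V)$ proportional to $a_k(T)b_k(\boldsymbol V)$. Then (i) holds.

*(i) implies (ii).* The rank of $(T,\boldsymbol V)$ is at most the number of values of $W$, so Theorem 2.11 applies and gives the final assertion. Only its case (b) needs further study. Fix $i$, and let $X_i$ and $T-X_i$ have densities $e^{-\lambda x}P(x)$ and $e^{-\lambda x}Q(x)$. The variables $T$ and $X_i/T$ are conditionally independent given $W$. Hence

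$$
H_0(t,v)=P(tv)Q(t(1-v))=\sum_ka_k(t)b_k(v)
$$

almost everywhere, with finitely many nonnegative $a_k$ and $b_k$.

Identify functions that agree almost everywhere. Intersect the cone generated by the $a_k$ with the real span of the sections $H_0(\cdot,v)$. By the Minkowski–Weyl theorem, the intersection is a closed, finitely generated cone. Its generators $R_1,\ldots,R_N$ may be taken to be nonzero nonnegative generalized polynomials. It contains $H_0(\cdot,v)$ for almost every $v$, and by continuity for every $v$.

Apply Lemma 2.9 to $Q,R_1,\ldots,R_N$ simultaneously, and write

$$
Q^*(x)=x^{\eta}\sigma(\log x),\qquad R_k^*(x)=x^{\eta_k}\sigma_k(\log x).
$$

Choose $z_0$ at which $\sigma$ and all the $\sigma_k$ are positive. For fixed $y$, the left side of (7) is a nonnegative combination of the normalized functions $R_k(c_nx)$. Evaluation at $x=e^{z_0}$ shows that the coefficients are bounded in $n$. Passing to a subsequence, we find numbers $\xi_k(y)\ge0$ such that

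$$
P(xy)\,x^\eta\sigma(\log x)=\sum_{k=1}^N\xi_k(y)\,x^{\eta_k}\sigma_k(\log x),\qquad x>0.\tag{9}
$$

Write $P$ as in (1) and take $y=1$. Uniqueness of the representation gives $\tau_{aj}\sigma=0$, and hence $\tau_{aj}=0$, for every $j\ge1$. Thus $P(x)=\sum_ax^a\tau_a(\log x)$, with nonzero real trigonometric polynomials $\tau_a$.

Now put $x=e^z$ and $y=e^w$ in (9). Comparing the terms with real exponent $a+\eta$ gives

$$
\tau_a(z+w)\,\sigma(z)=e^{-aw}\sum_{k:\ \eta_k=a+\eta}\xi_k(e^w)\,\sigma_k(z).
$$

There is a constant $C$ such that $0\le\sigma_k(z)\le C\sigma_k(z_0)$ for all $k$ and $z$. Therefore

$$
0\le\tau_a(z+w)\,\sigma(z)\le C\,\tau_a(z_0+w)\,\sigma(z_0)\qquad\text{for all }z,w.
$$

On the finite-dimensional span of the translates of $\tau_a$, the map $\tau\mapsto\sup|\tau\sigma|$ is a norm, and so it is equivalent to the supremum norm. Taking the supremum over $z$ gives $c\sup|\tau_a|\le C\tau_a(z_0+w)\sigma(z_0)$, with $c>0$ independent of $w$. Hence $\inf\tau_a>0$.

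All the terms of $P$ are now positive, and integrability at zero forces $a>-1$. So $X_i$ is a modulated Gamma mixture with shapes $a+1$. ∎

**Remark 3.2.** A nonconstant positive trigonometric polynomial has at least three frequencies, namely $0$ and some pair $\pm\omega$. If $W$ is binary, the only solutions with densities are therefore ordinary common-rate mixtures of at most two Gamma laws.

## 4 Exact bias of NSIIs under general populations

Let $X_1,X_2,\ldots$ be independent copies of a random variable $X>0$ with finite mean $\mu$. A *generator* of order $m\ge2$ is a measurable symmetric function $g:(0,\infty)^m\to[0,\infty)$, homogeneous of degree one, such that $C_g=\sup g(\boldsymbol x)/\sum_ix_i$ is finite and positive. The NSII of Vila, Saulo and Quintino (2026a) and its estimator are

$$
I(g)=\frac{\mathbb E[g(X_1,\ldots,X_m)]}{mC_g\mu},\qquad
\widehat I_n(g)=\frac1{mC_g\overline X_n\binom nm}\sum_{1\le i_1<\cdots<i_m\le n}g(X_{i_1},\ldots,X_{i_m}).
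$$

Write $\operatorname{Bias}_n(g)=\mathbb E[\widehat I_n(g)]-I(g)$. For common-rate Gamma mixtures, Corollary 2.4 of Vila and Quintino (2026) is an identity of the form

$$
\operatorname{Bias}_n(g)=\sum_{k=1}^dc_k(g)\,w_k(n)\quad\text{for all generators }g\text{ of order }m\text{ and all }n\ge m.\tag{10}
$$

There the $c_k(g)$ are normalized Dirichlet expectations, and the $w_k(n)$ are sums over labels. We ask when any identity of this form holds, allowing $c_k$ and $w_k$ to depend arbitrarily on the population.

Let $r_m$ be the rank of $(T,\boldsymbol V)$ for $m$ copies of $X$.

**Proposition 4.1.** As $g$ ranges over the generators of order $m$, the sequences $(\operatorname{Bias}_n(g))_{n\ge m}$ span a space of dimension exactly $r_m-1$, whether finite or infinite.

*Proof.* We use the Laplace representation of ratio statistics in de la Peña, Yao and Zou (2025); see also Vila and Saulo (2025b). Let $L(z)=\mathbb E[e^{-zX}]$, a decreasing bijection from $(0,\infty)$ to $(0,1)$. For a bounded symmetric measurable function $g$ on the simplex, put

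$$
J_g(z)=\frac{\mathbb E[g(\boldsymbol V)Te^{-zT}]}{\mathbb E[Te^{-zT}]},\qquad z\ge0.
$$

This function is bounded and continuous, and its denominator equals $-mL^{m-1}(z)L'(z)$.

If $g$ is a generator, then $C_gI(g)=J_g(0)$. The identity $1/s=\int_0^\infty e^{-zs}dz$ gives

$$
C_g\,\mathbb E[\widehat I_n(g)]=\frac nm\int_0^\infty\mathbb E[g(\boldsymbol V)Te^{-zT}]\,L(z)^{n-m}\,dz.
$$

Substituting $u=L(z)$, we obtain

$$
C_g\operatorname{Bias}_n(g)=\int_0^1\{J_g(L^{-1}(u))-J_g(0)\}\,nu^{n-1}\,du.\tag{11}
$$

The right side is linear in $g$, and the restrictions of generators span all bounded symmetric measurable functions on the simplex. By the Weierstrass approximation theorem, it vanishes for all $n\ge m$ if and only if $J_g$ is constant. By uniqueness of Laplace transforms, this happens if and only if $\mathbb E[g(\boldsymbol V)\mid T]$ is almost surely constant.

The span of the bias sequences is thus isomorphic to the range of $g\mapsto\mathbb E[g(\boldsymbol V)\mid T]$ modulo the constants. By exchangeability, this range does not change if nonsymmetric $g$ are admitted. Its dimension is therefore $r_m$. ∎

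**Theorem 4.2.** Let $X>0$ have finite mean, and fix $m\ge2$. An identity of the form (10) holds for some finite $d$ if and only if $X$ has finite support or is an extended Gamma mixture. If it holds with $d$ terms, then $X$ has at most $d+1$ atoms or components.

*Proof.* By Proposition 4.1, an identity with $d$ terms exists exactly when $r_m\le d+1$. The result follows from Theorem 2.11. ∎

The condition on $X$ does not involve $m$. A finite formula for the indices of order two therefore implies one for every order.

**Corollary 4.3 (Component-specific rates).** Let $X$ be a finite mixture of the laws $\mathrm{Gamma}(\alpha_j,\lambda_j)$ with positive weights, and suppose that the $\lambda_j$ are not all equal. Then, for every $m\ge2$, no latent variable with finitely many values makes $T$ and $\boldsymbol V$ conditionally independent, and no identity of the form (10) holds.

*Proof.* By Lemma 2.1(c), $X$ is not an extended Gamma mixture. Apply Theorems 3.1 and 4.2. ∎

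**Remark 4.4.** These results concern finite formulas valid for the whole NSII class. They do not exclude integral representations such as (11), infinite series, or formulas for one particular index.

## 5 Illustrative examples

Table 1 shows that the ordinary, modulated and extended mixtures form three distinct classes. The entries refer to independent copies of one population and hold for every $m\ge2$. They follow from Theorems 2.11, 3.1 and 4.2 and the uniqueness of (1). The last row uses the fact that every extended Gamma mixture has a finite exponential moment.

| Population, or density up to a constant | Finite latent variable | Finite rank and formula (10) |
|---|---|---|
| Finite Gamma mixture with a common rate | yes | yes |
| $e^{-x}(2+\cos\log x)$ | yes | yes |
| $e^{-x}(1+\cos\log x)$ | no | yes |
| $e^{-x}(1-x+x^2)$ | no | yes |
| $e^{-x}(1+\log^2x)$ | no | yes |
| Finite Gamma mixture with unequal rates | no | no |
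| Lognormal, or Pareto with finite mean | no | no |

*Table 1: Dependence between the total and the shares in several populations.*

The bounds in Theorems 2.11 and 4.2 are sharp. Let $X$ mix Gamma laws with a common rate and shapes $\alpha,\alpha+1,\ldots,\alpha+\ell-1$. Its density is $x^{\alpha-1}e^{-\lambda x}p(x)$, where $p$ is a polynomial of degree $\ell-1$. The function $p(tv)p(t(1-v))$ is invariant under $v\mapsto1-v$, so it is a polynomial of degree at most $\ell-1$ in $v(1-v)$. Hence $r_2\le\ell$, and Theorem 2.11 gives $r_2=\ell$.

For this population, the biases of all NSIIs of order two span a space of dimension exactly $\ell-1$. When $\ell=2$, they are all multiples of a single sequence.

## 6 Concluding remarks

We have determined all the independent positive variables whose total and shares have finite rank, and all those for which a finite latent variable makes them independent. Outside the finitely supported case, a common rate is necessary in both problems. Finite rank permits signed weights, complex shapes and logarithms, whereas a latent variable permits only positive oscillating weights. These results identify the exact scope of finite bias formulas of the form (10) for the NSII class.

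Several questions remain. One is a quantitative version: if the law of $(T,\boldsymbol V)$ is close to a law of rank $r$, how close must the population be to one of the laws in Theorem 2.11? It would also be useful to allow an atom at zero, which occurs in income data. The corresponding problem for Wishart mixtures is not addressed by our one-dimensional arguments.
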